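# Optimal Agnostic Learning from Data of Variable Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax excess error of a classifier learned from several piles of data with different known rates of label noise. The result holds for all pile sizes, noise rates, VC dimensions and approximation errors, so the target need not lie in the hypothesis class. The rate depends on two different effective sample sizes. As a consequence, a clean pile and a noisy pile together can be better than either one by an unbounded factor.

## 1 Introduction

Training sets are often assembled from sources of unequal reliability: a few labels come from experts, more from trained annotators, and many more from a crowd. The hypothesis class is usually imperfect too, fitting the target well but not exactly. These two defects should have different costs, since random label errors can be averaged away and the errors of the best hypothesis cannot. We would like to know what each source is worth when both are present.

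Crammer, Kearns and Wortman [1] modeled this situation by $K$ piles, the $i$th containing $n_i$ examples whose labels are flipped at a known rate $\eta_i$. Their main theorem bounds the error of empirical risk minimization on a prefix of the piles. The bound pays for the average noise rate of the prefix and for a square-root estimation term. Later multi-source bounds either keep such a bias term [2] or remove it by correcting the loss, still with square-root rates [3, 4].

Sharper results are known for a single pile. Let the class $\mathcal H$ have VC dimension $d\ge1$, let $L$ be its least error on uncorrupted data, and write $D=d+\log(1/\delta)$, where $\delta$ is the failure probability. When $L=0$, fast rates survive label noise at the price of a logarithm, which is in general necessary [5, 6]. The recent optimal bounds under Tsybakov noise also assume that $\mathcal H$ contains the Bayes classifier [7]. For arbitrary $L$ and no label noise, Mathiasen, Qian and Zhivotovskiy [10], following [8, 9], obtained the optimal excess error $\sqrt{LD/n}+D/n$. Applied to noisy labels, their theorem counts the noise as approximation error, so at a constant noise rate it gives only $\sqrt{D/n}$.

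In this paper we find the optimal rate for arbitrary piles and arbitrary $L$. For $s\ge1$, define the effective sample size

$$
N(s)=\sum_{i=1}^K n_i(1-2\eta_i)\min\Big\{1,\ \frac1s\log\frac{1-\eta_i}{\eta_i}\Big\},
$$

in which a clean example counts as 1. Let $\epsilon$ and $u$ solve

$$
\epsilon=\frac{D}{N(u)},\qquad u=1+\frac dD\log\frac1\epsilon . \tag{1}
$$

We show that the minimax excess error over classes of VC dimension $d$ has order

$$
\min\left\{1,\ \sqrt{\frac{LD}{N(1)}}+\frac{D}{N(u)}\right\}.
$$

Theorem 2 is the upper bound, attained without knowledge of $L$, and Theorem 3 is the lower bound. With one clean pile this is the rate of [10]. Section 2 treats a simpler problem, whose solution we apply three times in Section 3.

## 2 Locating the Mistakes of a Default Classifier

Suppose we already have a fairly accurate classifier. We look for a small region outside of which its predictions can safely be fixed. Isolating a difficult region and learning separately inside it is an idea used in [7, 8, 11]. Here the region must be found from noisy labels, while its size must be controlled by the *uncorrupted* error.

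### 2.1 Problem Description

Let $(X,Y)$ have an arbitrary law $P$ on $\mathcal X\times\{-1,+1\}$. This includes the setting $Y=f(X)$ of [1]. Write $\operatorname{err}(h)=\Pr[h(X)\ne Y]$ and $P(R)=\Pr[X\in R]$, and call $P(h\ne h')$ the distance between $h$ and $h'$. We make the usual measurability assumptions. Logarithms are natural, and $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants.

Example $t$ is a pair $(X_t,\tilde Y_t)$, obtained from a fresh draw from $P$ by flipping the label independently with known probability $\eta_t\in[0,1/2]$. For a set $T$ of examples, put

$$
\gamma_t=1-2\eta_t,\qquad \lambda_t=\log\frac{1-\eta_t}{\eta_t}\in[0,\infty],\qquad N_T(s)=\sum_{t\in T}\gamma_t\min\{1,\lambda_t/s\}.
$$

The function $N_T$ is nonincreasing. Since $\gamma_t=\tanh(\lambda_t/2)$, we have

$$
\sum_{t\in T}\gamma_t^2\le N_T(1)\le3\sum_{t\in T}\gamma_t^2 . \tag{2}
$$

We are given a default classifier $g$, a finite list $G$ of competitors, a parameter $s\ge1$, and examples $T$ with $N_T(s)>0$. Let $h[R,g]$ be the classifier equal to $h$ on $R$ and to $g$ elsewhere. We want a small region $R$ for which $h[R,g]$ is nearly as good as a fixed but unspecified $h\in G$.

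We allow randomized regions. A function $\rho:\mathcal X\to[0,1]$ defines $R=\{(x,\omega):\omega<\rho(x)\}$, where $\omega$ is an independent uniform coordinate that the learner attaches to each input. Let $U=-Yg(X)$, which is $+1$ exactly when $g$ is wrong. Then

$$
P(R)=\mathrm E\rho(X),\qquad \operatorname{err}(h[R,g])-\operatorname{err}(h)=\mathrm E\big[\mathbf 1\{h\ne g\}(1-\rho)U\big]. \tag{3}
$$

### 2.2 Balancing the Bets

Each competitor bets that $g$ is wrong where the two disagree outside the region. One further player bets that $g$ is right inside the region. We choose the region so that the bets cancel. The multiplicative updates are in the spirit of Winnow [12], and the cancellation is the principle of defensive forecasting [13].

Set

$$
b_t=\tfrac1{24}\min\{1,\lambda_t/s\},\qquad \tilde U_t=-\tilde Y_tg(X_t),\qquad V_t=(1-b_t\tilde U_t)^{-s}-1,\qquad \kappa=\tfrac18e^{-s/2}.
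$$

Dropping the index $t$, the payoff $V$ takes the values $v_+$ and $-v_-$, where $v_\pm=\int_0^b s(1\mp x)^{-s-1}dx$. Comparing the integrands gives

$$
v_+\le\Big(\frac{1+b}{1-b}\Big)^{s+1}v_-\le e^{6sb}v_-=e^{\min\{s,\lambda\}/4}v_- . \tag{4}
$$

Also $b/(1+b)\le v_-\le1-e^{-sb}$ and $1-e^{-\lambda/2}\le\tanh(\lambda/2)$, so

$$
b/2\le v_-\le\min\{sb,\gamma\}. \tag{5}
$$

In particular $V>-1$, $V^2\le e^{s/2}\gamma v_-$ and $|\kappa V|\le1/8$.

Start with capitals $A_1(h)=1/|G|$ for $h\in G$, and $B_1=1$. Before example $t$, define

$$
a_t(x)=\sum_{h\in G:\,h(x)\ne g(x)}A_t(h),\qquad \rho_t(x)=\frac{a_t(x)}{a_t(x)+\kappa B_t}.
$$

With $\theta_t(h)=\mathbf 1\{h(X_t)\ne g(X_t)\}(1-\rho_t(X_t))$, update

$$
A_{t+1}(h)=A_t(h)\big(1+\theta_t(h)V_t\big),\qquad B_{t+1}=B_t\big(1-\kappa\rho_t(X_t)V_t\big).
$$

All capitals stay positive. Since $a_t(1-\rho_t)=\kappa B_t\rho_t$, their total is always 2. We output the region defined by

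$$
\rho=\frac1w\sum_t b_t\gamma_t\rho_t,\qquad w=\sum_tb_t\gamma_t=\frac{N_T(s)}{24}.
$$

The analysis uses the following observation twice. Suppose positive adapted variables $Z_t$ satisfy $\mathrm E[Z_t\mid\text{past}]\le e^{-c_t}$, with $c_t$ determined by the past. Markov's inequality for $\prod_tZ_te^{c_t}$ shows that, with probability at least $1-\delta$,

$$
\sum_tc_t\le\log(1/\delta)-\log\prod_tZ_t . \tag{6}
$$

We first bound the loss from fixing predictions outside $R$. Fix $h\in G$ and take $Z_t=1-b_t\theta_t(h)\tilde U_t$. Convexity of $x\mapsto x^{-1/s}$ gives $Z_t\ge(1+\theta_t(h)V_t)^{-1/s}$. The capital of $h$ grows by a factor of at most $2|G|$, so $\prod_tZ_t\ge(2|G|)^{-1/s}$. The conditional mean of $Z_t$ is $1-c_t$, where

$$
c_t=b_t\gamma_t\,\mathrm E[\mathbf 1\{h\ne g\}(1-\rho_t)U]
$$

and the expectation is over a fresh pair $(X,Y)$. By (3) and (6),

$$
w\big(\operatorname{err}(h[R,g])-\operatorname{err}(h)\big)\le\tfrac1s\log(2|G|)+\log(1/\delta).
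$$

We next bound the size of $R$. Condition on the uncorrupted pair behind example $t$. If $U=-1$, then by (4) the mean of $V$ is

$$
\eta v_+-(1-\eta)v_-\le-(1-\eta)(1-e^{-3\lambda/4})v_-\le-\tfrac34(1-\eta)(1-e^{-\lambda})v_-=-\tfrac34\gamma v_- .
$$

If $U=+1$, the mean is larger by $\gamma(v_++v_-)\le2e^{s/4}\gamma v_-$. Now take $Z_t=B_t/B_{t+1}$, so that $\prod_tZ_t\ge1/2$. Use $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$, the bound on $V^2$, and then (5):

$$
\begin{aligned}
\mathrm E[Z_t\mid\text{past}]&\le1-\kappa\gamma v_-\big(\tfrac12\mathrm E\rho_t-2e^{s/4}\operatorname{err}(g)\big)\\
&\le1-\kappa\gamma b\big(\tfrac14\mathrm E\rho_t-2se^{s/4}\operatorname{err}(g)\big).
\end{aligned}
$$

By (6), $\kappa w\big(\tfrac14P(R)-2se^{s/4}\operatorname{err}(g)\big)\le\log(2/\delta)$. Rearranging, with $s\le2e^{s/4}$, completes the proof of our first theorem.

**Theorem 1** *For each fixed $h\in G$, with probability at least $1-2\delta$ the region $R$ satisfies*

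$$
\operatorname{err}(h[R,g])\le\operatorname{err}(h)+\frac{24}{N_T(s)}\Big(\frac{\log(2|G|)}s+\log\frac1\delta\Big),
$$

$$
P(R)\le e^{s/2}\Big(16\operatorname{err}(g)+\frac{768\log(2/\delta)}{N_T(s)}\Big).
$$

The parameter $s$ trades the size of the region against the price of a long list. We also note that the map $h\mapsto h[R,g]$ does not increase distances. Hence the first bound holds, with an additional $2\alpha$, for any fixed $h$ within distance $\alpha$ of a member of $G$. We use the theorem in this form.

## 3 Agnostic Classification with Label Noise

We return to a class $\mathcal H$ of VC dimension $d$, with $L=\inf_{h\in\mathcal H}\operatorname{err}(h)$. Assume $N(1)>0$. The function $x\mapsto xN(1+\frac dD\log\frac1x)$ increases continuously from 0 to $N(1)$ on $(0,1]$, so (1) has a unique solution when $N(1)\ge D$. Otherwise we set $\epsilon=u=1$.

Our plan is to confine the problem to a region of mass $O(L+\epsilon)$, where uniform convergence gives the desired rate. There are two obstacles. Theorem 1 produces such a small region only for constant $s$, and then a list approximating $\mathcal H$ is too expensive. A large $s$ makes the list affordable but leaves too large a region. We therefore use a large $s$ first, shrink the region using only the cleanest examples, and finish with $s=1$.

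We invoke a bounded number of probabilistic statements, each conditionally on the data used earlier. "With high probability" means with failure probability at most $\delta/C$, where the universal constant $C$ is large enough for a union bound. This affects only constants, since $\log(C/\delta)\lesssim D$.

### 3.1 Computing Lists and Weighted Minimizers

We use four known facts. Throughout, $\mathcal F$ is a class of VC dimension at most $d+1$.

* **(F1)** There is a learner $\mathcal A$ for $\mathcal F$ which, from $k$ i.i.d. examples of any joint law, attains error $O(\inf_{\mathcal F}\operatorname{err}+D/k)$ under that law with high probability ([9, Theorem 1.1] or [10, Theorem 1]).
* **(F2)** For fixed points $x_t$, reals $a_t$ and independent uniform signs $\sigma_t$, we have $\mathrm E\sup_{h\in\mathcal F}|\sum_t\sigma_ta_th(x_t)|\lesssim\sqrt{d\sum_ta_t^2}$. This is Dudley's chaining bound with the covering numbers of [14].
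* **(F3)** Let $Z=\sup_h|\sum_t\xi_t(h)|$, where the processes $\xi_t$ are independent, centered and bounded by 2, and $\sup_h\sum_t\operatorname{Var}\xi_t(h)\le v$. Then $Z\lesssim\mathrm EZ+\sqrt{vx}+x$ with probability at least $1-e^{-x}$ [15].
* **(F4)** A binomial variable with mean $\mu$ lies between $\mu/2-O(D)$ and $2\mu+O(D)$ with high probability (Chernoff's bound).

Take $k\asymp D/\epsilon$ i.i.d. examples and an event of probability $p$. By (F4), the number $j$ of examples in the event is $O(D(1+p/\epsilon))$. By Sauer's lemma, the logarithm of the number of ways $\mathcal F$ labels them is at most

$$
(d+1)\Big(1+\log\Big(1+\frac j{d+1}\Big)\Big)\lesssim D+d\log(1+p/\epsilon). \tag{7}
$$

Following [16], run $\mathcal A$ on every labeling of the $k$ inputs by a member of $\mathcal F$, and list the outputs. For a fixed $h\in\mathcal F$, one run receives an i.i.d. sample labeled by $h$. Thus (F1) and (7) give the following.

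**Lemma 1** *Suppose the members of $\mathcal F$ agree outside $R$, and fix $h\in\mathcal F$. From $k\asymp D/\epsilon$ inputs one can compute, without knowing $h$, a list $G$ such that with high probability $\log|G|\lesssim D+d\log(1+P(R)/\epsilon)$ and some member of $G$ is within distance $O(\epsilon)$ of $h$.*

Next, for a set $T$ of noisy examples let $\Gamma=\sum_{t\in T}\gamma_t^2$, which has order $N_T(1)$ by (2). The *weighted minimizer* over a class minimizes the unbiased estimate

$$
\widehat{\operatorname{err}}(h)=\frac12-\frac1{2\Gamma}\sum_{t\in T}\gamma_t\tilde Y_th(X_t).
$$

We analyze it for three kinds of classes.

(a) Suppose the class is finite, with best member $h^\circ$. The variable $\xi_t=\tilde Y_t(h-h^\circ)(X_t)/2$ has mean $\gamma_t(\operatorname{err}(h^\circ)-\operatorname{err}(h))$ and second moment at most $\operatorname{err}(h)+\operatorname{err}(h^\circ)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

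$$
\Pr\big[\widehat{\operatorname{err}}(h)\le\widehat{\operatorname{err}}(h^\circ)\big]\le\mathrm E\,e^{\frac12\sum_t\gamma_t\xi_t}\le e^{-\Gamma(\operatorname{err}(h)-3\operatorname{err}(h^\circ))/4}.
$$

We then take a union bound over $h$.

(b) Suppose the members of $\mathcal F$ agree outside $R$. Consider the sums $\sum_t\gamma_t\tilde Y_th(X_t)\mathbf 1_R(X_t)$. Symmetrization, (F2) and Jensen's inequality bound their expected largest deviation by $O(\sqrt{d\,\Gamma P(R)})$. Their variances are at most $\Gamma P(R)$. By (F3), all differences $\widehat{\operatorname{err}}(h)-\widehat{\operatorname{err}}(h')$ are within $O(\sqrt{P(R)D/\Gamma}+D/\Gamma)$ of their means.

(c) Suppose the class is a finite *chain*, meaning that its positive sets are nested. Let its best member $h^\circ$ have error $L'$, and put $r_0=L'+D/\Gamma$. The members within distance $2^jr_0$ of $h^\circ$ agree outside a set of mass at most $2^{j+1}r_0$. Apply (b) to them for every $j\ge0$, dividing the failure probability by $2^{j+1}$. Let $j$ be the least index whose subclass contains the minimizer. Its excess error is then

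$$
O\big((1+j)2^{j/2}\sqrt{r_0D/\Gamma}\big)\le O\big((1+j)2^{j/2}r_0\big).
$$

If $j\ge1$, its distance from $h^\circ$ exceeds $2^{j-1}r_0$, and is at most $2L'$ plus this excess. Hence $j=O(1)$.

We collect the three conclusions.

**Lemma 2** *Let $L'$ be the infimum of the errors in a class. With high probability, the weighted minimizer has error at most*

*(a) $3L'+O((\log|G|+D)/N_T(1))$, for a finite class $G$;*

*(b) $L'+O(\sqrt{P(R)D/N_T(1)}+D/N_T(1))$, for a class $\mathcal F$ whose members agree outside $R$;*

*(c) $L'+O(\sqrt{L'D/N_T(1)}+D/N_T(1))$, for a finite chain.*

### 3.2 Shrinking the Undecided Region

If $\epsilon\ge1/20$, every classifier has excess error $O(\epsilon)$. So assume $\epsilon<1/20$, which gives $N(u)=D/\epsilon>20$. For the analysis, put $r=L+\epsilon$ and fix $h_0\in\mathcal H$ with $\operatorname{err}(h_0)\le r$.

**Dividing the data.** Sort the examples by increasing noise rate and let $k=\lfloor N(u)/20\rfloor\asymp D/\epsilon$. Split the first $6k$ examples into six *head blocks* of size $k$. Let $\eta_*$ be their largest noise rate and $\lambda_*$ the corresponding value of $\lambda$. By adding independent flips, we give every head example noise rate exactly $\eta_*$. Deal the remaining examples in rotation into five *tail blocks*. Each block will be used once.

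Each example contributes at most 1 to $N(v)$, and the contributions decrease along the sorted order. So for $v\in\{1,u\}$, every tail block $T$ has

$$
N_T(v)\ge\frac{N(v)-6k}5-1\ge\frac{N(v)}{12}.
$$

Choose

$$
s=\max\{1,\min\{u,\lambda_*\}\}\le u .
$$

Tail examples have $\lambda_t\le\lambda_*$, and therefore $\min\{s,\lambda_t\}\ge\min\{u,\lambda_t\}$. This gives the two properties of $s$ that we need:

$$
sN_T(s)\ge uN_T(u)\gtrsim\frac{uD}\epsilon,\qquad \eta_*\le e^{-\lambda_*}\le e^{1-s}. \tag{8}
$$

**The first region.** Apply Lemma 1 to $\mathcal H$ and $h_0$ on a head block, with $R=\mathcal X$. The resulting list has $\log|G_1|\lesssim uD$. Let $g_0$ be its weighted minimizer on a tail block. By Lemma 2(a), (8) and $N_T(1)\ge N_T(s)$,

$$
\operatorname{err}(g_0)\lesssim r+s\epsilon\lesssim sr .
$$

On another tail block, apply Theorem 1 with default $g_0$, list $G_1$ and parameter $s$. By (8), the loss is $O(uD/(sN_T(s)))=O(\epsilon)$, and the region satisfies $P(R_1)\lesssim e^{s/2}sr\lesssim e^sr$. Let $\mathcal H_1=\{h[R_1,g_0]:h\in\mathcal H\}$ and $h_1=h_0[R_1,g_0]$. Then

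$$
\operatorname{err}(h_1)\le L+O(\epsilon),\qquad \eta_*P(R_1)\lesssim r . \tag{9}
$$

Inside $R_1$, the noise in the head blocks is now small enough to be treated as approximation error.

**A better default.** Give each head example the working label $Y'=\tilde Y$ if $X\in R_1$, and $Y'=g_0(X)$ otherwise. By (9), $h_1$ has error $O(r)$ against $Y'$. Run $\mathcal A$ for $\mathcal H_1$ on a head block with these labels. Reset its output to $g_0$ outside $R_1$, which cannot increase the error against $Y'$, and call the result $g_1$.

Call an example a *mistake* if $Y'\ne g_1(X)$. Let $\nu(S)$ be the probability of a mistake with $X\in S$, and let $\nu_0$ be the total probability of a mistake. By (F1), $\nu_0\lesssim r$. A label is left unflipped with probability at least $1/2$, so

$$
\Pr[X\in S,\ Y\ne g_1(X)]\le2\nu(S)\qquad\text{for all }S\subseteq R_1. \tag{10}
$$

Since $g_1=h_1$ outside $R_1$, we get $\operatorname{err}(g_1)\le2\nu_0+\operatorname{err}(h_1)\lesssim r$.

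Add $g_1$ to $\mathcal H_1$, whose VC dimension is then at most $d+1$. In the analysis, replace $h_1$ by $g_1$ if $g_1$ has smaller true error. Either way (9) still holds, and $g_1$ is wrong on at least half the mass of $\{h_1\ne g_1\}\subseteq R_1$. By (10),

$$
P(h_1\ne g_1)\le4\nu_0 . \tag{11}
$$

Finally, count the number $j$ of mistakes in a fresh head block and set $m=3+j/D$. By (F4),

$$
\nu_0\lesssim m\epsilon\lesssim r . \tag{12}
$$

**The second region.** We *thin* the next two head blocks. Every mistake is kept, and every other example is kept with probability $1/m$. A dropped example is replaced by $(\star,+1)$, where $\star$ is a new input on which all members of $\mathcal H_1$ are defined to be $+1$. Let $Q$ be the law of a thinned example with its working label. Note that $Q(S)\ge P(S)/m$ for every set $S$ of ordinary inputs.

On the first thinned block, consider each way that $\mathcal H_1$ labels the mistakes. Relabel the mistakes accordingly, leave the other labels alone, and run $\mathcal A$ for $\mathcal H_1$. Let $G_2$ be the list of outputs. Only the mistakes are relabeled, so (7) and (12) give

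$$
\log|G_2|\lesssim D\log m .
$$

One of these runs receives an i.i.d. sample in which the mistakes are labeled by $h_1$ and the other examples by $g_1$. Under the law of that sample, $h_1$ has error at most $P(h_1\ne g_1)/m\lesssim\epsilon$, by (11) and (12). By (F1) and the triangle inequality, the output of this run is within $Q$-distance $O(\epsilon)$ of $h_1$.

Regard the second thinned block as $k$ noise-free examples from $Q$, under which $g_1$ has error $\nu_0$. Apply Theorem 1 with default $g_1$, list $G_2$ and parameter $\log m\ge1$. We obtain a region with $Q(R_2)\lesssim\sqrt m(\nu_0+\epsilon)$, and hence $P(R_2)\lesssim m^{5/2}\epsilon$.

The loss for $h_1$ under $Q$ is $O(\epsilon)$, because the parameter $\log m$ cancels the same factor in $\log|G_2|$. With $S=\{h_1\ne g_1\}\setminus R_2$, this says that

$$
\nu(S)-\frac{P(S)-\nu(S)}m\lesssim\epsilon .
$$

Since $P(S)/m\lesssim\epsilon$, it follows that $\nu(S)\lesssim\epsilon$. By (10), replacing $h_1$ by $g_1$ on $S$ increases the true error by $O(\epsilon)$. Taking $\mathcal H_2=\{h[R_2,g_1]:h\in\mathcal H_1\}$, we arrive at the following.

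**Lemma 3** *Five head blocks and two tail blocks suffice to compute a classifier $g_1$, a number $m\ge3$, and a class $\mathcal H_2$ of VC dimension at most $d+1$ with the following properties. With high probability, $\operatorname{err}(g_1)\lesssim r$, $m\epsilon\lesssim r$, the members of $\mathcal H_2$ agree outside a region of mass $O(m^{5/2}\epsilon)$, and some $h_2\in\mathcal H_2$ has error at most $L+O(\epsilon)$.*

### 3.3 Assembling the Learner

Put $\Delta=\sqrt{rD/N(1)}+\epsilon$. Since $D/N(1)\le\epsilon$, we have $\Delta\le2r$ and $\Delta\le\sqrt{LD/N(1)}+2\epsilon$.

Apply Lemma 1 to $\mathcal H_2$ and $h_2$ on the last head block. The list has $\log|G_3|\lesssim D\log m$. On the third tail block, apply Theorem 1 with default $g_1$, list $G_3$ and parameter 1. The region has $P(R_3)\lesssim r$, and the loss for $h_2$ is at most a constant times

$$
\epsilon+\frac{D\log m}{N(1)}\le\epsilon+\frac{D\sqrt m}{N(1)}\le\epsilon+\sqrt{\frac{m\epsilon D}{N(1)}}\lesssim\Delta .
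$$

Let $\tilde h$ be the weighted minimizer over $\{h[R_3,g_1]:h\in\mathcal H_2\}$ on the fourth tail block. Lemma 2(b) gives $\operatorname{err}(\tilde h)\le L+O(\Delta)$.

The classifier $\tilde h$ depends on the three uniform coordinates used to define the regions. As in [10], we remove this randomness by thresholding. Let $\phi(x)$ be the probability, over these coordinates, that $\tilde h$ predicts $+1$ at $x$. Let $n\ge1/\epsilon$ be the total number of examples. The classifiers with positive sets $\{\phi\ge i/n\}$, for $i=1,\dots,n$, form a chain. Their average error is within $1/n$ of $\operatorname{err}(\tilde h)$, so the best has error at most $L+O(\Delta)=O(r)$. By Lemma 2(c), their weighted minimizer $\hat h$ on the last tail block has error at most $L+O(\Delta)$.

In outline, the learner is:

1. Find $R_1$, inside which the cleanest examples carry little noise.
2. Use those examples to fit $g_1$ and, after thinning, to find $R_2$.
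3. Use the tail blocks to find $R_3$ and to minimize the weighted error inside it.
4. Select a threshold.

No step uses $L$. This proves our main theorem.

**Theorem 2** *Let $\mathcal H$ have VC dimension $d\ge1$, let $\delta\in(0,1)$, and let the piles have arbitrary sizes $n_i$ and known noise rates $\eta_i\in[0,1/2]$. There is a learner such that, for every law of $(X,Y)$, with probability at least $1-\delta$ its output satisfies*

$$
\operatorname{err}(\hat h)\le L+C\left(\sqrt{\frac{L\,(d+\log(1/\delta))}{\sum_in_i(1-2\eta_i)^2}}+\epsilon\right).
$$

*Here $L=\inf_{h\in\mathcal H}\operatorname{err}(h)$, the quantity $\epsilon$ is defined by (1), and $C$ is a universal constant.*

### 3.4 A Matching Lower Bound

We now show that both terms are necessary, even for deterministic targets. The constructions adapt those of [5, 6] and [17], and the use of Hölder's inequality is borrowed from channel coding [18].

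Let $\mathcal X$ consist of a point $x_0$ and disjoint countably infinite *cells*, indexed by $(j,c)\in\{1,\dots,d\}\times\mathbb N$. A member of $\mathcal C_d$ selects at most one cell for each $j$, and is $+1$ exactly on the selected cells. This class has VC dimension $d$. Fix $\delta\le1/10$ and any learner, possibly randomized.

**The term $\epsilon$.** Let $M=\lceil2^{16}/\epsilon\rceil$ and $p=1/M$. Let $X$ be uniform on $dM$ points, one from each cell with $c\le M$. For $a\in\{1,\dots,M\}^d$, let the target $f_a$ select the cells $(j,a_j)$, and let $f_0\equiv-1$. Write $\mathbb P_a$ for the law of the data and the learner's coins under $f_a$. Let $E_a$ be the event that the output is at distance less than $p/2$ from $f_a$. Suppose, for a contradiction, that $\mathbb P_a(E_a)\ge1-\delta$ for all these targets, including $f_0$.

If $E_a$ and $E_{a'}$ both occur, then $a$ and $a'$ differ in fewer than $d/2$ coordinates. Any one output therefore succeeds for at most a fraction $2^dM^{-d/2}\le M^{-d/4}$ of the vectors. For uniform $a$, Fano's inequality shows that the mutual information $I$ between $a$ and the data satisfies

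$$
I\ge(1-\delta)\frac d4\log M-\log2\ge\frac d8\log M .
$$

The examples are independent given $a$, so $I$ is at most the sum of their individual informations. Given $X_t$, the uncorrupted label is positive with probability $p$, so example $t$ carries information at most $p\log(e/p)$. Comparison with its law under $f_0$ also gives the bound $p\gamma_t\lambda_t$. Put $v=2\log M\ge u$. As $\gamma_t\ge1/3$ whenever $\lambda_t\ge1$,

$$
I\le p\sum_t\min\{\gamma_t\lambda_t,v\}\le3pvN(v)\le3pvN(u).
$$

Consequently

$$
pN(u)\ge d/48 . \tag{13}
$$

For $a\ne0$ the events $E_a$ and $E_0$ are disjoint, so $\mathbb P_0(E_a)\le\delta$. By averaging, some such $a$ also has $\mathbb P_0(E_a)\le M^{-d/4}$. For this $a$ we have $\mathbb P_0(E_a)^5\le\delta M^{-d}\le e^{-uD}$. Set $\sigma=1/(2u)$. Hölder's inequality on $E_a$ and on its complement gives

$$
\int(d\mathbb P_a)^{1-\sigma}(d\mathbb P_0)^\sigma\le\mathbb P_0(E_a)^\sigma+\delta^{1-\sigma}\le2\delta^{1/10}.
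$$

The integral equals $\prod_t(1-p\psi_t)$, where $\psi_t=1$ for a clean example and otherwise

$$
\psi_t=1-(1-\eta_t)e^{-\sigma\lambda_t}-\eta_te^{\sigma\lambda_t}=(1-e^{-\sigma\lambda_t})(1-\eta_t-\eta_te^{\sigma\lambda_t}).
$$

In both cases $\psi_t\le\gamma_t\min\{1,\lambda_t/u\}$. The integral is thus at least $e^{-2pN(u)}$, which gives $pN(u)\ge\frac1{20}\log(1/\delta)-\frac12$. Together with (13), this yields $pN(u)\ge D/548$. But $pN(u)\le pD/\epsilon\le2^{-16}D$, a contradiction. So for some target in $\mathcal C_d$, the error is at least $p/2\ge2^{-18}\epsilon$ with probability greater than $\delta$.

**The square-root term.** Fix $L\in[0,1]$. If $L<D/N(1)$, then $\min\{1,\sqrt{LD/N(1)}\}\le\epsilon$ and the previous bound suffices. Otherwise let $\beta=\frac18\sqrt{D/(LN(1))}\le\frac18$. Spread mass $L/d$ uniformly over $q$ points of each cell $(j,1)$, and put the remaining mass on $x_0$ with label $-1$.

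First allow random labels, with mean $\beta z_j$ in cell $(j,1)$, where $z\in\{-1,+1\}^d$. The best member of $\mathcal C_d$ has error $L(1-\beta)/2$. The learner's excess error is $\beta L\tau$, where $\tau$ is the fraction of the $dq$ points at which it disagrees with the corresponding $z_j$. By (2), changing one coordinate of $z$ gives data laws at Kullback–Leibler divergence

$$
\frac Ld\sum_t\gamma_t\beta\log\frac{1+\gamma_t\beta}{1-\gamma_t\beta}\le\frac{4\beta^2LN(1)}d=\frac D{16d}.
$$

If $d\ge D/2$, Pinsker's inequality bounds their total variation distance by $1/4$. For uniform $z$, pairing the two values of each $z_j$ gives $\mathrm E\tau\ge3/8$, and so $\Pr[\tau\ge1/4]\ge1/6$.

If $d<D/2$, the divergence between the all-plus and all-minus laws is at most $D/16\le\frac18\log(1/\delta)$. By the Bretagnolle–Huber inequality, one of them has $\Pr[\tau\ge1/2]\ge\frac14\delta^{1/8}$.

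In either case, some $z$ gives $\tau\ge1/4$ with a probability that exceeds $\delta$ by a margin independent of $q$.

Now draw a deterministic target $f$ by sampling the label of each of the $dq$ points once, independently, according to this $z$. The data can be coupled with the random-label data unless one of these points is repeated, which has probability at most $n^2/q$ for $n$ examples. Given the data and the learner's coins, the unseen values of $f$ are independent. By Chebyshev's inequality, the errors of the output and of the $2^d$ restrictions of $\mathcal C_d$ differ from their random-label values by $o(1)$ in probability as $q\to\infty$. For large $q$, some fixed $f$ therefore has approximation error at most $L$ and gives excess error at least $\beta L/8$ with probability greater than $\delta$.

Taking the worse of the two constructions proves the following.

**Theorem 3** *There is a universal $c>0$ with the following property. For all $d\ge1$, $L\in[0,1]$ and $\delta\in(0,1/10]$, all piles, and every learner, there are an input distribution and a deterministic target with $\inf_{\mathcal C_d}\operatorname{err}\le L$ such that, with probability greater than $\delta$,*

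$$
\operatorname{err}(\hat h)-\inf_{h\in\mathcal C_d}\operatorname{err}(h)\ge c\min\left\{1,\ \sqrt{\frac{LD}{N(1)}}+\epsilon\right\}.
$$

### 3.5 Classification Noise Examples

Consider first one pile of $n\ge2D$ examples with noise rate $\eta\le1/4$. Here $N(s)\asymp n\min\{1,\log(1/\eta)/s\}$, and the minimax rate is

$$
\sqrt{\frac{LD}n}+\frac Dn+\frac{d\log(n/D)}{n\log(1/\eta)} .
$$

The whole cost of the noise is the last term, which does not depend on $L$ and vanishes at $\eta=0$. For $\eta\ge1/4$ and $n'=n(1-2\eta)^2\ge D$, the rate is $\sqrt{LD/n'}+(D+d\log(n'/D))/n'$.

With two piles a different effect appears. Fix $\delta=1/10$, let $\ell=\log(n/d)$ be large, and let $L=\ell^{2/3}d/n$. Theorems 2 and 3 give the following rates.

| Data | Order of the minimax excess error |
|---|---|
| $n$ clean examples | $\ell^{1/3}d/n$ |
| $n\ell^{2/3}$ examples with noise rate $1/4$ | $\ell^{1/3}d/n$ |
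| Both piles | $d/n$ |

The clean pile is limited by the square-root term, and the noisy pile by $\epsilon$. Each supplies what the other lacks.

It follows that no single exchange rate between clean and noisy labels describes agnostic learning, even up to constant factors. Whatever value is assigned to each kind of example, a doubled version of the more valuable pile is worth at least as much as the union. Yet its minimax excess error is larger by a factor of order $\ell^{1/3}$.

## 4 Further Research

Our learner may output a classifier outside $\mathcal H$, which is unavoidable at these rates even without noise [8]. It also enumerates long lists and is not computationally efficient. It would be useful to attain the same rate with polynomially many calls to an empirical risk minimizer.

Theorem 2 holds for every class, but Theorem 3 concerns a hardest class of each VC dimension. For simpler classes the term $\epsilon$ can be reduced, as Lemma 2(c) shows for finite chains. We leave open whether, for every class, it can be replaced by the optimal error for that class when the target belongs to it.
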